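# Sequential Prediction with Abstention: Paying for the Injections, Not the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential prediction with abstention when an adaptive adversary injects correctly labeled points into an i.i.d. stream from an unknown distribution. For half-spaces in $\mathbb R^2$, Edelman and Goel obtained error $\tilde O(T^{2/3})$ over $T$ rounds. Later work gave $\tilde O(d^{5/2}\sqrt T+d^5)$ in $\mathbb R^d$. These bounds are polynomial in $T$ however little the adversary does. We show that the number $K$ of injections can replace the horizon. A deterministic learner that is not told $K$ has error $O(\sqrt{dK}\log T+d\log^2T)$, and every learner has error $\Omega(\sqrt{dK}+d\log(1+T/d))$. We also determine, up to logarithms, the optimal error when clean rounds make up a given fraction of every prefix. For any constant fraction it is $\tilde\Theta(d)$, as it is with no adversary. The main tool is a cover of the half-spaces that generalizes from $\tilde O(d)$ clean points hidden in a contaminated sample. Finally, we give a learner with error $\tilde O(d\sqrt T)$ that uses polynomially many arithmetic operations.

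## 1 Introduction

In the model of [GHMS24], an adversary inserts points of its choice into an i.i.d. stream. The learner may abstain. It pays for every wrong prediction, but it pays for an abstention only when the point was an i.i.d. draw. If the distribution is known, error $O(d\log T)$ is attainable for every class of VC dimension $d$ [BEGNY26].

For an unknown distribution, Edelman and Goel [EG25, EG26] proved an $\Omega(\sqrt T)$ lower bound, and an $\tilde O(T^{2/3})$ upper bound for half-spaces in the plane. Yu and Blanchard [YB26] obtained $\tilde O(\mathrm{poly}(d)T^{3/4})$ in $\mathbb R^d$. Blanchard et al. [BEGNY26] reduced this to $\tilde O(d^{5/2}\sqrt T+d^5)$, and showed that the worst-case rate for VC classes against oblivious adversaries is $\Theta(\sqrt{dT})$.

The adversary behind the $\Omega(\sqrt T)$ bound controls almost every round and withholds clean data for a long time. The upper bounds, however, remain polynomial in $T$ even on a stream with no injections. This raises two questions: (1) *Can the error scale with the number of injections instead of the horizon?* (2) *Is polynomial error still necessary when injections are frequent but clean data keeps arriving?*

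We answer both up to logarithmic factors.

1. **Few injections.** For half-spaces in $\mathbb R^d$ and $K$ adaptive injections, the optimal error is $\tilde\Theta(\sqrt{dK}+d)$. One learner attains it for all $K$ at once (Theorems 1 and 2). Even the case $K=T$, where the bound is $O(\sqrt{dT}\log T)$, improves the half-space bounds above.
2. **Many injections.** The optimal error is $\tilde\Theta(d\sqrt\kappa)$, where $1/\kappa$ is roughly the smallest fraction of clean rounds in a prefix (Theorems 1 and 3). An adversary that takes 99% of every prefix can therefore force only $O(d\log^2T)$ error. Against oblivious adversaries, the upper bound holds for every VC class.
3. **Polynomial time.** A different deterministic learner has error $O(d\sqrt T\log^{3/2}T)$ and uses $\mathrm{poly}(d,T)$ arithmetic operations (Theorem 4).

### Other Related Work

**Brackets.** Braverman et al. [BKMS21] cover the half-spaces by small families of containers relative to a known domain. Montasser [Mon26] brought brackets to an agnostic version of the injection model, and constructed them from contaminated samples by uniform convergence. Our learner also builds a cover from contaminated data. A general simplex of half-spaces has order $d^2$ parameters. Our cells are designed so that their analysis needs uniform convergence over only $O(d)$.

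**Borrowed tools.** Voting among cells is a version of halving [Lit88]. Maximum-determinant bases are the barycentric spanners of [AK08]. Theorem 4 uses Forster transforms to create margins, as in [HKLM20, DKT21], together with the method of inscribed ellipsoids [TKE88].

## 2 Preliminaries

**The Learning Model.** The adversary fixes a distribution $\mathcal D$ and a target $f^*\in\mathcal F$. In round $t=1,\dots,T$:

1. The adversary picks a hidden bit $q_t$. If $q_t=0$, the round is *clean* and $x_t$ is a fresh draw from $\mathcal D$. Otherwise the adversary chooses $x_t$.
2. The learner sees $x_t$ and outputs $\hat y_t\in\{-1,1,\perp\}$.
3. The label $y_t=f^*(x_t)$ is revealed.

An *adaptive* adversary may use the entire past. An *oblivious* one fixes the bits and the injected points in advance. The total error is $Err=Err_{mis}+Err_{abs}$, where
$$Err_{mis}=\sum_t\mathbf 1[\hat y_t=-y_t],\qquad Err_{abs}=\sum_t\mathbf 1[\hat y_t=\perp,\ q_t=0].$$

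**Dilution.** Let $n(t)$ be the number of clean rounds among the first $t$.

**Definition 1.** The *dilution* of a stream is $\max_{0\le t\le T}\frac{t+d}{n(t)+d}$.

A stream with $K$ injections has dilution at most $1+K/d$. A stream with $n(t)\ge\lfloor pt\rfloor$ for all $t$ has dilution $O(1/p)$.

**Notation.** Unless stated otherwise, $\mathcal F$ is the class of open or closed affine half-spaces in $\mathbb R^d$, and $2\le d\le T$. All implicit constants are absolute.

In the upper bounds we put $D=d+1$ and identify $x$ with $(x,1)\in\mathbb R^D$. On every realized stream, the set
$$W^*=\{w\in\mathbb R^D: y_t\,w\cdot x_t>0\text{ for all }t\}$$
is open and nonempty, since a small shift of the target's bias separates finitely many points strictly. A point $x$ *cuts* a nonempty set $P\subseteq\mathbb R^D$ unless $w\cdot x$ has the same nonzero sign for all $w\in P$.

## 3 Lower Bound

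We realize the tree construction of [EG25] by half-spaces. Trade-off and dimension-$d$ versions of that lower bound appear in [YB26, BEGNY26].

**Adversary.** Let $k=\lfloor d/2\rfloor$, and fix an integer $B$ with $1\le B\le K/k$. The stream opens with $R=\lfloor K/(kB)\rfloor$ blocks of $kB$ rounds. Each block samples uniformly from $k$ groups of $8B$ points, with one positive point hidden in each group. One uniformly random block is clean and defines $\mathcal D$. The other blocks are injected, and all later rounds are clean.

**Theorem 1.** *Let $0\le K\le T$. Against this randomized oblivious adversary, every learner has*
$$\mathbb E[Err_{mis}]\ge \frac K{64B}\qquad\text{or}\qquad \mathbb E[Err_{abs}]\ge\frac{kB}4 .$$
*Moreover, for every learner, some oblivious adversary with at most $K$ injections forces*
$$\mathbb E[Err]=\Omega\big(\sqrt{dK}+d\log(1+T/d)\big).$$

Taking $K=\lfloor d(\kappa-1)\rfloor$ gives a lower bound of $\Omega(d\sqrt\kappa)$ at dilution at most $\kappa$, for $1\le\kappa\le1+T/d$.

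*Proof Sketch.* Each group lies on a very flat parabola next to the current separating line. A tiny move of the line makes any chosen point positive and preserves all earlier labels. On a typical round, a prediction then costs $\Omega(1/B)$ and an abstention costs $1/R$. The logarithmic term is the classical cost of learning $k$ thresholds.

The details are in Appendix A.

## 4 Upper Bounds for Half-spaces in $\mathbb R^d$

**Learner.** The learner works in phases. At the start of a phase, let $S$ consist of all points seen so far together with the standard basis of $\mathbb R^D$. From $S$ it builds a family $\mathcal P(S)$ of $T^{O(d)}$ sets of weight vectors, called *cells*, defined in Appendix B.2. It makes no attempt to identify the clean points.

**Algorithm 1: Voting among cells**

> At the start of each phase, build $\mathcal P(S)$ and declare exactly these cells live.
> **for** each round $t$ of the phase **do**
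> &emsp;Every live cell that $x_t$ does not cut votes for the sign it gives $x_t$.
> &emsp;**if** at least half of the live cells vote **then** predict a majority vote, **else** abstain.
> &emsp;After a mistake, delete the cells that voted wrongly.

We use two rules for ending a phase.

- **Rule A.** Phase $j$ ends with its $(jd)$-th abstention.
- **Rule B**, with parameter $\alpha\ge1$. A phase that begins after round $\tau$ lasts $\lceil(\tau+d)/\alpha\rceil$ rounds.

**Theorem 2.** *Against any adaptive adversary that makes at most $K$ injections in expectation, Algorithm 1 with Rule A satisfies*
$$\mathbb E[Err]=O\big(\sqrt{dK}\log T+d\log^2T\big).$$

This is within a factor $O(\log^2T)$ of Theorem 1 for all $d,K,T$, and within $O(\log T)$ when $T\ge d^2$.

**Theorem 3.** *Against any adaptive adversary with dilution at most $\kappa$, Algorithm 1 with Rule B satisfies*
$$Err_{mis}=O(\alpha d\log^2T),\qquad \mathbb E[Err_{abs}]=O\big((1+\kappa/\alpha)\,d\log^2T\big).$$
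*In particular, $\alpha=\sqrt\kappa$ gives $\mathbb E[Err]=O(d\sqrt\kappa\log^2T)$. Furthermore:*

*(i) If each round is clean independently with any unknown probability $p$, and the injected points are chosen adaptively, then $\alpha=1$ gives $\mathbb E[Err]=O(d\log^2T)$.*

*(ii) Against oblivious adversaries, the displayed bounds are attainable for every class of VC dimension at most $d$.*

*Proof Sketch.* A mistake deletes at least a quarter of the live cells, so each phase has $O(d\log T)$ mistakes. The main step is to show that if $S$ contains $n$ clean points, then *every* cell is cut with probability $\tilde O(d/n)$, whatever else $S$ contains.

A cell fixes an ordered basis from $S$ and confines the ratios of consecutive margins to intervals. For a box of this kind, every ratio of two margins is maximized at one of just two corners. Avoiding a cut then reduces to two inequalities between seminorms. Up to polynomial factors, each seminorm can be replaced by one linear functional, which leaves $O(d)$ parameters. A finer subdivision absorbs the polynomial factors.

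The two rules balance the cost of restarting against the cost of using an outdated $S$. Appendix B contains the proofs.

Algorithm 1 maintains exponentially many cells. The next result avoids this, at the price of a weaker bound.

**Theorem 4.** *There is a deterministic learner that uses $\mathrm{poly}(d,T)$ real arithmetic operations, comparisons and square roots, and has $\mathbb E[Err]=O(d\sqrt T\log^{3/2}T)$ against every adaptive adversary.*

*Proof Sketch.* Whenever $s$ past points are uncovered, the learner starts a cutting-plane predictor in their Forster geometry. This predictor makes $\tilde O(d)$ mistakes and covers $\Omega(s/d)$ points forever, so there are $O(dT/s)$ predictors. By the seminorm argument, each one contributes only $O(d)$ parameters. The total error is $\tilde O(s+d^2T/s)$.

The learner and its analysis are in Appendix C. Neither half-space learner uses the labels of points on which it abstains.

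## 5 Conclusion

For half-spaces, not knowing the distribution has a polynomial cost only when the adversary can heavily dilute some prefix of the stream. The optimal error is $\tilde\Theta(d\sqrt\kappa)$ at dilution $\kappa$, and $\tilde\Theta(\sqrt{dK}+d)$ with $K$ injections.

We have not determined the exact logarithmic factors. Our polynomial-time bound also loses a factor $\sqrt d$ and does not adapt to $K$. Whether Theorem 2 can be attained in polynomial time remains open.

## A Proof of Theorem 1

**The points.** Perform the following construction independently in each of $k$ disjoint coordinate planes. Draw $\theta_1,\dots,\theta_R$ independently and uniformly from $[8B]$. Set $\epsilon_i=(640B^2)^{-i}$, $g_0\equiv1$, and
$$g_i(s)=g_{i-1}(s)+\epsilon_i(2\theta_is-\theta_i^2+\tfrac12),\qquad h_{ij}=g_{i-1}(j)+\epsilon_ij^2\quad(j\in[8B]).$$
Then $g_i(j)-h_{ij}=\epsilon_i(\frac12-(j-\theta_i)^2)$. Also, for $0\le i<i'\le R$,
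$$|g_{i'}(j)-g_i(j)|\le128B^2\sum_{m>i}\epsilon_m<\epsilon_i/4.$$
Hence $h_{ij}>0$, and $g_R(j)>h_{ij}$ exactly when $j=\theta_i$.

Block $i$ uses the points $(j,1)/h_{ij}$ of this plane. The target is $\{x:w\cdot x>1\}$, where the two coordinates of $w$ in the plane are the slope and intercept of the affine function $g_R$. Thus point $j$ is positive exactly when $j=\theta_i$. The locations of the points in block $i$ depend only on the secrets of earlier blocks.

**One round.** Call a round of block $i$ *fresh* if the earlier draws from the same block and plane number at most $4B$ and include neither the current point nor the positive point. The expected number of these draws is at most $B$. The three conditions therefore fail with probability at most $1/4$, $1/8$ and $1/8$, so the round is fresh with probability at least $1/2$.

Condition on the secrets of earlier blocks, the indices drawn so far, the earlier labels, and the learner's coins. On a fresh round, the positive index is uniform over between $4B$ and $8B$ candidates, including the current index. Either prediction is wrong with probability at least $1/(8B)$. Consequently
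$$8B\Pr[\text{mistake}]+\Pr[\text{abstention}]\ge\tfrac12 .$$

**Summing over rounds.** The transcript of the $R$ blocks is independent of which block is clean. Hence
$$8B\,\mathbb E[Err_{mis}]+R\,\mathbb E[Err_{abs}]\ge RkB/2.$$
Since $Rk\ge K/(2B)$, the first claim follows. For $K\ge k$, the choice $B=\lfloor\sqrt{K/k}\rfloor$ gives error $\Omega(\sqrt{dK})$.

**No injections.** Give each plane an independent uniform threshold in $[0,1]$. A draw from $\mathcal D$ is a point $(s,1)$ in a uniformly random plane, with $s$ uniform in $[0,1]$. It is positive when $s$ exceeds that plane's threshold. One half-space realizes these labels.

If the selected plane has had $m$ earlier draws, the new point falls in the same gap as the threshold with probability $2/(m+2)$. The two are then independent and uniform in that gap, so the expected cost is at least $1/4$. At round $t$ we have $\mathbb E m=(t-1)/k$, and Jensen's inequality gives
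$$\mathbb E[Err]\ge\sum_{t=1}^T\frac1{2((t-1)/k+2)}\ge\frac k2\ln\Big(1+\frac T{2k}\Big).$$
This also dominates $\sqrt{dK}$, up to a constant, when $K<k$. The better of the two adversaries proves the theorem. ∎

## B Proof of Theorems 2 and 3

Draw $X_1,\dots,X_T$ independently from $\mathcal D$, and let the $i$-th clean round use $X_i$. Put
$$\beta=\frac1{2T^2},\qquad \rho=\frac{D^2}\beta,\qquad \Lambda=\rho^4 .$$

### B.1 Inequalities between seminorms generalize

This appendix needs the next lemma only for $J=1$ and $s=0$. Appendix C uses the general form.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following holds for all $n,J\in[T]$, all $s\ge0$, and all seminorms $N_{e1},\dots,N_{e4}$ on $\mathbb R^D$, $e\in[J]$. Suppose that each of $X_1,\dots,X_n$, with at most $s$ exceptions, satisfies $N_{e1}N_{e2}\le N_{e3}N_{e4}$ for some $e$. Then*
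$$\mathcal D\big(N_{e1}N_{e2}>\Lambda N_{e3}N_{e4}\text{ for all }e\big)=O\Big(\frac{s+JD\log T}n\Big).$$

*Proof.* Consider the intersections $G$ of $J$ sets of the form $\{|\ell_1\ell_2|>|\ell_3\ell_4|\}$, where the $\ell_i$ are linear functionals. By Warren's bound (see [GJ95]), $m$ polynomials of degree at most four in $v$ variables have $(O(m))^v$ sign patterns. The growth function of our family therefore satisfies $\Pi(2n)\le(O(n))^{4DJ}$.

Let $\mathcal D_n$ be the empirical measure. The relative deviation inequality [AS93] states that, with probability at least $1-4\Pi(2n)e^{-n\epsilon/4}$, every $G$ satisfies $\mathcal D(G)-\mathcal D_n(G)\le\sqrt{\epsilon\mathcal D(G)}$. A union bound over $n$ and $J$ gives an event $\mathcal E$ on which always
$$\mathcal D(G)\le2\mathcal D_n(G)+O(JD\log T/n).\tag{1}$$

Next we claim that for every seminorm $N$ and probability measure $\mu$, some linear functional $\ell$ satisfies
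$$|\ell|\le N\text{ everywhere},\qquad \mu(N>\rho|\ell|)\le\beta.\tag{2}$$
This is trivial for $N=0$. Otherwise choose, within the compact set $\{\ell:|\ell|\le N\}$, a basis $(\ell_m)$ of its span with maximum absolute determinant. Cramer's rule gives $N\le D\max_m|\ell_m|$.

Put $\ell=D^{-1}\sum_m\xi_m\ell_m$, with the $\xi_m$ independent and uniform in $[-1,1]$. Then $|\ell|\le N$. For fixed $x$, condition on all coefficients except the one multiplying the largest $|\ell_m(x)|$. This gives $\Pr[N(x)>\rho|\ell(x)|]\le\beta$. Averaging over $\mu$ proves (2).

Apply (2) to $N_{e1},N_{e2}$ with $\mu=\mathcal D$, and to $N_{e3},N_{e4}$ with $\mu=\mathcal D_n$. Since $\beta<1/n$, the latter approximations hold at every sample point. Therefore
$$G=\bigcap_e\{|\ell_{e1}\ell_{e2}|>\rho^2|\ell_{e3}\ell_{e4}|\}$$
has $\mathcal D_n(G)\le s/n$. The set in the lemma is contained in $G$, apart from $\mathcal D$-mass at most $2J\beta\le1/n$. Now apply (1). ∎

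### B.2 The cells

A *chain box* is a set
$$\{u\in\mathbb R^D:\ u_{\pi(m)}-u_{\pi(m+1)}\in I_m\text{ for }1\le m<D\},$$
where $\pi$ is a permutation and each $I_m$ is a closed interval bounded below.

**Lemma 2.** *Let $\Gamma$ be a finite set of functions $\sigma(u)=u_i-u_j+c$ with $i\ne j$. There is a family of $(D|\Gamma|+D)^{O(D)}$ chain boxes with the following property. Every $u^*\in\mathbb R^D$ lies in a box on which all $\sigma\in\Gamma$ with $\sigma(u^*)\ge0$ remain nonnegative.*

*Proof.* Regard $\sigma$ as an edge $ij$ of length $|\sigma(u^*)|$, and take a minimum spanning forest $F$. Let $p\in\mathbb R^D$ be the vector that makes every function in $F$ vanish and is zero at the least vertex of each component. Let $\pi$ sort the coordinates of $u^*-p$ in decreasing order. Define the gaps
$$g_m(u)=(u-p)_{\pi(m)}-(u-p)_{\pi(m+1)}.$$
Each $\sigma$ has the form
$$\sigma(u)=\gamma_\sigma\pm\sum_{m\in M_\sigma}g_m(u),\qquad\gamma_\sigma=\sigma(p),$$
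where $M_\sigma$ indexes the gaps between its two endpoints.

The forest path joining these endpoints uses only edges of length at most $|\sigma(u^*)|$. Along a forest edge, the coordinate of $u^*-p$ changes by exactly the edge's length. Every gap in $M_\sigma$ is crossed by some edge of the path, so
$$0\le g_m(u^*)\le|\sigma(u^*)|\qquad(m\in M_\sigma).\tag{3}$$

Divide $[0,\infty)$ into closed intervals at the points $k|\gamma_\sigma|/D^2$, for $\sigma\in\Gamma$ and $0\le k\le D^2$. Count $\{0\}$ as the lowest interval. Define the box by confining each $g_m$ to the lowest interval containing $g_m(u^*)$. There are at most $(|\Gamma|+1)^D$ forests, $D!$ permutations, and $(D^2|\Gamma|+2)^D$ choices of intervals.

Now suppose $\sigma(u^*)\ge0$, and let $u$ lie in the box.

- If $g_m(u^*)>|\gamma_\sigma|$ for some $m\in M_\sigma$, then the sign in $\sigma$ must be $+$. As $g_m(u)\ge|\gamma_\sigma|$ and all gaps are nonnegative, $\sigma(u)\ge0$.
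- Otherwise every gap in $M_\sigma$ is confined to an interval of length at most $|\gamma_\sigma|/D^2$. Then $|\sigma(u)-\sigma(u^*)|\le|\gamma_\sigma|/D$. By (3), $|\gamma_\sigma|\le D\sigma(u^*)$, so again $\sigma(u)\ge0$. ∎

**Construction of $\mathcal P(S)$.** Recall that $S$ spans $\mathbb R^D$ and $|S|\le T+D$. To each $w$ with $w\cdot z\ne0$ for all $z\in S$, we assign a cell in three steps.

*Step 1: a basis.* Choose $b_1,\dots,b_D\in S\cup(-S)$ with $w\cdot b_m>0$, maximizing the absolute determinant of the vectors $b_m/(w\cdot b_m)$. Write
$$x=\sum_ma_m(x)b_m,\qquad N_u(x)=\max_m|a_m(x)|e^{u_m}.$$
If $v\cdot b_m>0$ for all $m$, let $u(v)=(\ln(v\cdot b_m))_m$. Cramer's rule gives
$$N_{u(w)}(z)\le|w\cdot z|\qquad(z\in S).\tag{4}$$

*Step 2: a box.* Apply Lemma 2 to the functions $u_i-u_j+\ln|a_i(z)/a_j(z)|$, over all $z\in S$ and $i\ne j$ with $a_i(z)a_j(z)\ne0$. This gives a chain box $Q\ni u(w)$ such that
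$$\text{for each }z\in S,\text{ one index attains the maximum in }N_u(z)\text{ for all }u\in Q.\tag{5}$$

*Step 3: a subdivision.* Put $\lambda=\ln(4D\Lambda^2)$ and $\delta=1/(2D^2\Lambda^2)$. In each interval $I_m$ of $Q$, the points at distance at least $\lambda$ from every finite endpoint form the *inner* interval, which may be empty. Cover the rest of $I_m$ by $O(\lambda/\delta)$ closed subintervals of length at most $\delta$. Select one piece of each $I_m$ to obtain a box $Q'\subseteq Q$ containing $u(w)$. The cell of $w$ is
$$P=\{v: v\cdot b_m>0\text{ for all }m,\ u(v)\in Q'\}.$$

Let $\mathcal P(S)$ be the set of distinct cells that arise. Given the outcomes of the earlier steps, each step has $T^{O(D)}$ possible outcomes. Thus $|\mathcal P(S)|=T^{O(D)}$.

**Lemma 3.** *On $\mathcal E$, whenever $S\supseteq\{X_1,\dots,X_n\}$ with $n\ge1$, every $P\in\mathcal P(S)$ satisfies*
$$\mathcal D(x\text{ cuts }P)=O(D\log T/n).$$

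*Proof.* Let $P$ arise from $w$, $Q$ and $Q'$. We may assume that every $I_m$ is bounded. Indeed, replace each unbounded $I_m=[l,\infty)$ by $[l,H]$, and its inner interval by $[l+\lambda,H-\lambda]$. For large $H$ the resulting cell contains $w$, and (4) and (5) still hold. These cells increase to $P$, and a point that cuts $P$ cuts one of them. A bound independent of $H$ therefore suffices.

Let $u^+\in Q$ have all consecutive differences at their upper endpoints, and let $u^-\in Q$ have them all at their lower endpoints. Put $u^0=(u^++u^-)/2$. Each $u_j-u_i$ is plus or minus a sum of consecutive differences, so its maximum over $Q$ is attained at $u^+$ or $u^-$.

By (5), $N_{u^+}N_{u^-}=N_{u^0}^2$ on $S$. Apply Lemma 1 to this identity and to the square of (4). Outside a set of mass $O(D\log T/n)$,
$$N_{u^+}(x)N_{u^-}(x)\le\Lambda N_{u^0}(x)^2,\qquad N_{u(w)}(x)\le\Lambda|w\cdot x|.\tag{6}$$
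We show that such an $x$ does not cut $P$.

Let $i$ attain the maximum in $N_{u^0}(x)$. Since $x\ne0$, we have $a_i(x)\ne0$. The first inequality in (6) says that the two ratios $N_{u^\pm}(x)/(|a_i(x)|e^{u_i^\pm})$ have product at most $\Lambda$. Each is at least one, so each is at most $\Lambda$. Thus the functions
$$r_j(u)=\frac{a_j(x)}{a_i(x)}e^{u_j-u_i}$$
satisfy $|r_j|\le\Lambda$ at $u^+$ and $u^-$, and hence throughout $Q$.

Consider the intervals of $Q'$ between the positions of $i$ and $j$.

- If one of them is inner, then $|r_j|\le\Lambda e^{-\lambda}$ on $Q'$.
- Otherwise $u_j-u_i$ varies by at most $D\delta$ on $Q'$, so $r_j$ varies by at most $\Lambda D\delta$.

In both cases $r_j$ varies by at most $1/(2D\Lambda)$ on $Q'$. For $v\in P$,
$$v\cdot x=a_i(x)\,(v\cdot b_i)\sum_jr_j(u(v)).$$
By the second inequality in (6), the sum has absolute value at least $1/\Lambda$ at $v=w$. It varies by at most $1/(2\Lambda)$ over $P$. So $v\cdot x$ has a constant nonzero sign on $P$. ∎

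### B.3 Counting errors

**One phase.** Because $W^*$ is open and nonempty, it contains a vector orthogonal to no element of $S$. The cell of that vector never votes wrongly. Each mistake deletes at least a quarter of the live cells, so every phase has $O(\log|\mathcal P(S)|)=O(d\log T)$ mistakes.

Let $p_t$ be the $\mathcal D$-mass of the points on which the learner would abstain in round $t$. Such a point cuts more than half of the live cells. Suppose that $n$ clean rounds precede the current phase. Then Lemma 3, Markov's inequality and $p_t\le1$ give
$$p_t=O\Big(\frac{d\log T}{n+d}\Big)\qquad\text{on }\mathcal E.\tag{7}$$
A clean draw is independent of the past. So the expected number of abstentions on any collection of clean rounds, each selected before its draw, equals the expected sum of their $p_t$. The complement of $\mathcal E$ contributes at most one to this expectation.

*Proof of Theorem 2.* Let $J$ be the number of phases. For $2^k<i\le2^{k+1}$, call the $i$-th clean round *mature* if its phase began after the $2^k$-th clean round. By (7), mature rounds contribute
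$$1+\sum_{i\le T}O(d\log T/i)=O(d\log^2T)$$
expected abstentions. For each $k$, all immature rounds lie in the phase containing the $2^k$-th clean round, and that phase has at most $dJ$ abstentions. Including the first clean round, we obtain
$$\mathbb E[Err_{abs}]=O(d\log T\cdot\mathbb EJ+d\log^2T).\tag{8}$$

The first $J-1$ phases contain $dJ(J-1)/2$ abstentions, each on an injected or a clean round. By Jensen's inequality and (8),
$$d\,\mathbb EJ\,(\mathbb EJ-1)/2\le K+O(d\log T\cdot\mathbb EJ+d\log^2T).$$
Thus $\mathbb EJ=O(\sqrt{K/d}+\log T)$. Substitute this into (8) and into $Err_{mis}=O(Jd\log T)$. ∎

*Proof of Theorem 3.* Let $0=\tau_0<\tau_1<\cdots$ be the phase boundaries, the last one truncated at $T$. Each complete phase multiplies $\tau_j+d$ by at least $1+1/\alpha$. There are therefore $O(\alpha\log T)$ phases, which gives the mistake bound.

Put
$$\Delta_j=\frac{n(\tau_{j+1})-n(\tau_j)}{n(\tau_j)+d}.$$
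By (7), $\mathbb E[Err_{abs}]\le1+O(d\log T)\,\mathbb E\sum_j\Delta_j$. The dilution bound gives $\Delta_j\le1+\kappa/\alpha$. Telescoping gives $\sum_j\ln(1+\Delta_j)\le\ln(1+T/d)$. Since $\Delta\le(1+\Delta)\ln(1+\Delta)$,
$$\sum_j\Delta_j\le(2+\kappa/\alpha)\ln(1+T/d).$$
This proves the abstention bound.

For (i), we may assume $p>0$. With $\alpha=1$ we have $\Delta_0\le1$. For $j\ge1$ we have $\tau_j\ge d$, and independence gives
$$\mathbb E\Delta_j\le2p\tau_j\,\mathbb E\frac1{n(\tau_j)+1}\le\frac{2p\tau_j}{p(\tau_j+1)}\le2.$$
There are $O(\log T)$ phases, so (i) follows.

For (ii), keep Rule B and replace the cells by label patterns, using a three-quarters test as in [BEGNY26]. Let $S$ be the list of points preceding the phase. Let $V$ be the set of concepts consistent with the labels seen *during* the phase, and put $H=V|_S$. Let $H_y\subseteq H$ consist of the patterns of those $f\in V$ with $f(x_t)=y$. Abstain if both $|H_y|$ exceed $\frac34|H|$. Otherwise predict a label with the larger $|H_y|$.

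Each mistake shrinks $|H|$ by a factor of at most $3/4$. By Sauer's lemma, a phase has $O(d\log T)$ mistakes.

Let $H'$ be the set of patterns of $V$ on the list $(S,x_t)$, and join two patterns if they differ in exactly one coordinate. This graph has at most $d|H'|$ edges [HLW94]. If the learner abstains, the number of edges in the coordinate of $x_t$ is
$$|H_1\cap H_{-1}|>|H|/2\ge|H'|/4.$$
At most $4d$ coordinates can have this many edges.

On a clean round, condition on the oblivious adversary's choices and on all points except $x_t$ and the $n$ clean points in $S$. This fixes $V$ and leaves those $n+1$ points exchangeable. The abstention probability is therefore at most $\min\{1,4d/(n+1)\}=O(d/(n+d))$. The preceding summation now applies. ∎

## C Proof of Theorem 4

Write $\mathbb B$ for the Euclidean unit ball. We use two algorithmic results.

- **[DR24, Theorem 2.4].** Given $z_1,\dots,z_m$ spanning $\mathbb R^r$, a deterministic algorithm with $\mathrm{poly}(m,r)$ arithmetic operations returns one of two objects. The first is a list of weights $\omega_i>0$ with $\omega_iz_i^\top(\sum_j\omega_jz_jz_j^\top)^{-1}z_i\le2r/m$ for all $i$. The second is a sublist whose ratio of size to rank exceeds $m/r$.
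- **[KT93].** Given a polytope $Z\subseteq\mathbb R^r$ described by $m$ inequalities, with $\epsilon\mathbb B\subseteq Z\subseteq[-2,2]^r$, an inscribed ellipsoid whose volume is within a factor $1.01$ of the maximum can be found deterministically in $\mathrm{poly}(m,r,\log(1/\epsilon))$ operations.

**Lemma 4.** *From $s$ nonzero vectors in $\mathbb R^D$, one can compute in $\mathrm{poly}(s,D)$ operations a nonempty sublist, its span $L$, and an isomorphism $\Phi:L\to\mathbb R^r$ with the following property. Write $\hat z=\Phi z/\|\Phi z\|$. For every unit vector $u$, at least $s/(4D)$ members $z$ of the sublist satisfy $|u\cdot\hat z|\ge1/(2\sqrt r)$.*

*Proof.* Apply [DR24] within the span, and repeat on any sublist it returns. The rank falls each time, so we end with weights for a list with $m/r\ge s/D$. Choose $\Phi$ with $\Phi^\top\Phi=(\sum_j\omega_jz_jz_j^\top)^{-1}$. Then $\sum_i(u\cdot\hat z_i)^2\ge m/(2r)$. Terms below $1/(4r)$ contribute at most $m/(4r)$, and every term is at most one. So at least $m/(4r)$ terms are at least $1/(4r)$. ∎

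The next lemma is an approximate form of the volume estimate in [TKE88].

**Lemma 5.** *Let $Z\subseteq\mathbb R^r$ be a convex body containing $\mathbb B$ but no ellipsoid of volume above $1.01\,\mathrm{vol}(\mathbb B)$. Then $Z\subseteq5r\mathbb B$. Moreover, for every unit vector $\nu$, each ellipsoid in $Z\cap\{\nu\cdot u\ge-1/10\}$ has volume at most $0.95\,\mathrm{vol}(\mathbb B)$.*

*Proof.* Let $c+A\mathbb B\subseteq Z$, with $A$ symmetric positive definite. For a vector $p$, put $a=\|p\|$, $b=\|Ap\|$ and $g=|c\cdot p+b-a|$. The support function of $Z-c/2$ at $p$ is at least $(a+b+g)/2$, and
$$(a+b+g)^2\ge4ab+(|a-b|+g)^2\ge4p^\top Ap+(c\cdot p)^2.$$
So $Z$ contains $c/2+(A+cc^\top/4)^{1/2}\mathbb B$, which gives
$$\det A\,\big(1+c^\top A^{-1}c/4\big)\le1.01^2.\tag{9}$$

For $q\in Z$, take $c=q/(2r)$ and $A=(1-\frac1{2r})I$. Then $\det A\ge1/2$, and (9) yields $\|q\|\le5r$.

Now suppose the ellipsoid lies in $\{\nu\cdot u\ge-1/10\}$. Put $\mu=\nu^\top A\nu$, so that $\nu\cdot c\ge\mu-1/10$.

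- If $\mu\ge1/2$, Cauchy–Schwarz gives $c^\top A^{-1}c\ge(\mu-1/10)^2/\mu\ge0.32$. Then (9) gives $\det A<0.95$.
- If $\mu<1/2$, then $A$ has an eigenvalue below $1/2$. Since $c/2+\frac{I+A}2\mathbb B\subseteq Z$, we get $\frac98\det A\le\det(\frac{I+A}2)^2\le1.01^2$. Again $\det A<0.95$. ∎

**Learner.** Set
$$s=\lceil d\sqrt{T\log T}\rceil,\qquad\eta=\frac1{12D^2},\qquad\theta=\frac\eta{\sqrt\Lambda},\qquad\epsilon=\frac\theta{11}.$$
Each past point, counted with multiplicity, is either in a *pool* or *held* by exactly one predictor.

A predictor stores $L$, $\Phi$, a polytope $Z$ that is initially $[-2,2]^r$, and an inscribed ellipsoid $c+A\mathbb B$ within a factor $1.01$ of maximum volume. We take $A$ symmetric, and initially $c=0$ and $A=2I$. For $x\in L$, let
$$h(x)=\sqrt{(c\cdot\Phi x)^2+\|A\Phi x\|^2}.$$
The predictor *speaks* on $x$ if $x\in L$ and $h(x)\ge\theta\|\Phi x\|$. In round $t$:

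1. If no predictor speaks on $x_t$, abstain. Otherwise choose the oldest one that speaks, and output its $\mathrm{sign}(c\cdot\hat x_t)$, with $\mathrm{sign}(0)=1$.
2. After a mistake, add the constraint $y_t\hat x_t\cdot u\ge-\epsilon$ to that predictor's polytope and recompute its ellipsoid. Return to the pool every point $z$ it holds with $h(z)<\eta\|\Phi z\|$.
3. Add $x_t$ to the pool. While the pool has at least $s$ points, apply Lemma 4 to $s$ of them, and move the resulting sublist to a new predictor.

**Number of predictors.** Fix $w^*\in W^*$. For a given predictor, let $u^*$ be the unit vector for which $u^*\cdot\Phi x$ is a fixed positive multiple of $w^*\cdot x$ on $L$. It always lies in $Z$. Lemma 5 gives $Z\subseteq c+5rA\mathbb B$, and hence $|u^*\cdot\Phi z|\le6r\,h(z)$.

A point with $|u^*\cdot\hat z|\ge1/(2\sqrt r)$ is therefore never returned to the pool. By Lemma 4, each predictor holds at least $s/(4D)$ points forever. The number of predictors is thus at most $J=\min\{T,\lfloor4DT/s\rfloor\}$.

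**Misclassification Error.** On a mistake, $z=y_t\hat x_t$ satisfies $c\cdot z\le0$. In the coordinates $u=c+Av$, the new constraint reads
$$\frac{Az}{\|Az\|}\cdot v\ge-\frac{\epsilon+c\cdot z}{\|Az\|}.$$
If $c\cdot z\le-\epsilon$, the right side is nonnegative. Otherwise $\|Az\|\ge\theta-\epsilon=10\epsilon$, and the right side is at least $-1/10$.

By Lemma 5, the maximum inscribed volume falls to at most $0.95$ of its value. Since $Z$ always contains $\epsilon\mathbb B$, each predictor makes $O(D\log T)$ mistakes. Hence
$$Err_{mis}=O(d^2T\log T/s).$$
There are polynomially many calls to the two subroutines, each on polynomially many vectors or constraints. This proves the operation bound.

**Abstention Error.** Extend each predictor's $h$ and $\Phi$ to $\mathbb R^D$ by orthogonal projection onto $L$. For $H>0$, define the seminorm
$$N^H(x)=\eta\|\Phi x\|+H\,\mathrm{dist}(x,L).$$
All but fewer than $s$ past points satisfy $(N^H)^2\le h^2$ for some predictor. If no predictor speaks on $x$, then $(N^H(x))^2>\Lambda h(x)^2$ for every predictor once $H$ is large.

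Apply Lemma 1 and let $H\to\infty$. On $\mathcal E$, after $n\ge1$ clean rounds, the abstention region has mass $O((s+JD\log T)/n)$. If there are no predictors, this is trivial because $n<s$. Summing over the clean rounds gives
$$\mathbb E[Err_{abs}]=O\Big(\Big(s+\frac{d^2T\log T}s\Big)\log T\Big).$$
With our choice of $s$, the total error is $O(d\sqrt T\log^{3/2}T)$. ∎
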